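\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\U}{\hat{\mathbb{U}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\pp}{\mathsf{p}}

\title{Symbolic models of dissipative networks with quadratic storage bounds:\\ when the precision is independent of the network size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines how the precision of a compositional symbolic model depends on the size of a dissipative network. We consider $N$ deterministic discrete-time subsystems that are globally incrementally passivable, with uniform quadratic storage bounds and decay rate $\rho$. Their coupling satisfies the dissipativity condition of Swikir, Girard and Zamani, whose error bound for grid width $\eta$ is of order at least $\eta\sqrt N$.

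In the first part, we replace $N$ by a count of the \emph{nonlinear} subsystems in balls of the interconnection graph, discounted exponentially in the radius. The error in the infinity norm is then $O(\eta)$, uniformly in $N$, for linear subsystems on every graph, and for nonlinear subsystems of bounded dimension on graphs of uniformly subexponential growth. No small-gain condition is needed. Instead, a static coupling map coordinates the rounding of the linear subsystems. Switching among $m$ couplings costs a factor $\sqrt{\ln 2m}$.

In the second part, we prove lower bounds for all finite models that are approximately bisimilar to the network with matching input labels. The factor $\sqrt{\ln 2m}$ is optimal. On every connected undirected graph, our number of states is optimal in the worst case, up to an arbitrarily small change of the discount and a factor per coordinate that depends only on the rates and the maximum degree. For maximum degree $\Delta\ge3$, the threshold for size-independent precision is $\rho^2(\Delta-1)=1$.
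\end{abstract}

\section{Introduction}

A symbolic model is a finite system whose runs approximate those of a control system, so that controllers can be designed by automata-theoretic methods. For a large network, one builds a model of each subsystem and connects these models. Such a method scales well if neither its compositionality condition nor its error deteriorates as subsystems are added.

The constructions in \cite{TI,PPD} rest on small-gain conditions. Following \cite{AMP,ZA}, Swikir, Girard and Zamani \cite{SGZ} used a dissipativity condition instead, which can hold for any number $N$ of strongly coupled subsystems; see \cite{SZ2} for switched subsystems. Their simulation function is a sum of local storage functions, and so the local errors add up. With quadratic storage and grid width $\eta$, the resulting bound on the error is of order at least $\eta\sqrt N$. Swikir and Zamani \cite{SZ} pointed out this drawback and obtained an error independent of $N$ by returning to a small-gain condition, in maximum form. That approach extends to infinite networks \cite{LNZ}. Recent compositional bisimulation results also rely on input-to-state stability conditions \cite{Sah}. To our knowledge, it has not been determined when the dissipativity condition itself permits an error independent of $N$.

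Here we address this question for subsystems whose dissipation inequalities hold globally, with uniform quadratic storage bounds and a rate $\rho<1$. Let $J$ be the set of nonlinear subsystems, and let $B(j,t)$ be the set of subsystems that can influence subsystem $j$ within $t$ steps. Let the coupling switch among $m$ matrices, each satisfying the matrix inequality of \cite{SGZ}. For each $\lambda\in(\rho,1)$, our main result (Theorem~\ref{thm:main}) gives a symbolic model whose error is at most a constant times
\begin{equation}\label{eq:intro}
\eta\,\sqrt{\ln 2m}\,\Big(1+\max_{j,t}\lambda^t\sqrt{\#(J\cap B(j,t))}\Big).
\end{equation}
The constant depends only on $\rho$, $\lambda$, the storage bounds and the dimensions of the nonlinear subsystems. For $m=1$, the order of \eqref{eq:intro} never exceeds $\eta\sqrt N$. It equals $\eta$ for linear subsystems on any graph, and for nonlinear ones on lattices. Theorems~\ref{thm:graph} and~\ref{thm:star} show that neither factor in \eqref{eq:intro} can be removed, even by a monolithic bisimilar model. Lower bounds of a different kind, for autonomous systems and based on rate--distortion theory, appear in \cite{DG}.

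The proof treats two kinds of rounding errors separately. Those made in nonlinear subsystems travel at finite speed and lose energy on the way. Those made in linear subsystems can be arranged to cancel. For the cancellation we use the vector balancing theorem with which Guo, Fang and Lu proved the Koml\'os conjecture \cite{GFL}, in a form due to Akbas and Sra \cite{AS}. It has a price: our local models are connected by a static nonlinear map of the abstract state and input, where \cite{SGZ} uses a matrix. Section~\ref{sec:ex} shows that the construction of \cite{SGZ} does have to be changed.

\section{Notation and Preliminaries}

\subsection{Notation}
We write $[1;N]=\{1,\dots,N\}$, and $\#S$ for the cardinality of $S$. The infinity norm of a vector is $\|\cdot\|$. The Euclidean norm of a vector and the spectral norm of a matrix are both written $|\cdot|$. For $z\in\R^n$, $[z]_\eta$ is a coordinatewise nearest point of $\eta\Z^n$, with a fixed rule for ties. A \emph{rounding} of $z$ to a grid moves each coordinate to the adjacent grid value above or below it, and fixes the coordinates already on the grid. A box is a product of compact intervals. The indicator vector of a set $J$ is $\mathbf 1_J$.

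\subsection{Discrete-time control systems}
For $i\in[1;N]$, the subsystem $\Sigma_i$ is
\[
x_i^+=f_i(x_i,\nu_i,w_i),\qquad y_i=h_i(x_i),
\]
with state $x_i\in\R^{n_i}$, external input $\nu_i$, internal input $w_i\in\R^{p_i}$ and internal output $y_i$. Its external output is its state. As in \cite{SGZ}, an abstract input $u_i$ from a nonempty finite set $\U_i$ is applied through a local feedback $\nu_i=\mathcal H_i(x_i)+u_i$. We work throughout with
\[
g_i(x_i,u_i,w_i):=f_i(x_i,\mathcal H_i(x_i)+u_i,w_i).
\]

\begin{definition}
The subsystem $\Sigma_i$ is \emph{linear} if $g_i(x,u,w)=A_ix+D_iw+c_i(u)$ and $h_i(x)=C_ix$ for some matrices $A_i,D_i,C_i$ and some map $c_i$.
\end{definition}

A system $\Sigma$ without internal signals is a family of maps $F_v:\R^n\to\R^n$, indexed by a finite set $\mathbb V$ of labels. For a word $\mathbf v=v_1\cdots v_t$, we put $F_{\mathbf v}=F_{v_t}\circ\dots\circ F_{v_1}$. The empty word gives the identity. A \emph{finite system} $\hat\Sigma$ consists of a finite state set $\hat\X$, an output map $\hat h:\hat\X\to\R^n$, and transitions labelled by $\mathbb V$, which may be nondeterministic.

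\subsection{Storage and simulation functions}
The following is incremental passivability in the sense of \cite{SGZ}, required globally and with quadratic comparison functions.

\begin{assumption}\label{as:1}
There are constants $0<\underline a\le\overline a$ and $\rho\in(0,1)$, functions $\G_i$, and quadratic forms
\[
s_i(w,y)=\begin{bmatrix}w\\y\end{bmatrix}^T
\begin{bmatrix}X_i^{11}&X_i^{12}\\X_i^{21}&X_i^{22}\end{bmatrix}
\begin{bmatrix}w\\y\end{bmatrix}
\]
with symmetric matrices, such that for all $i$, $x,x'\in\R^{n_i}$, $w,w'\in\R^{p_i}$ and $u\in\U_i$,
\begin{gather}
\underline a|x-x'|^2\le\G_i(x,x')\le\overline a|x-x'|^2,\label{eq:quad}\\
\G_i\big(g_i(x,u,w),g_i(x',u,w')\big)\le\rho^2\G_i(x,x')+s_i\big(w-w',h_i(x)-h_i(x')\big).\label{eq:diss}
\end{gather}
We write $K=\sqrt{\overline a/\underline a}$.
\end{assumption}

Setting $x=x'$ in \eqref{eq:diss} shows that $X_i^{11}\succeq0$ and
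\begin{equation}\label{eq:lipw}
\underline a\,|g_i(x,u,w)-g_i(x,u,w')|^2\le(w-w')^TX_i^{11}(w-w').
\end{equation}

\begin{definition}\label{def:sim}
A continuous function $V$ is a \emph{simulation function of precision $\varepsilon$} from $\hat\Sigma$ to $\Sigma$ if there is $\kappa\in(0,1)$ such that
\[
\|x-\hat h(\hat x)\|\le V(x,\hat x),\qquad
V(F_v(x),\hat x^+)\le\kappa V(x,\hat x)+(1-\kappa)\varepsilon
\]
for all $x$, $\hat x$, $v$ and all $v$-successors $\hat x^+$ of $\hat x$.
\end{definition}

This is the notion used in \cite{SGZ}, with linear comparison functions and $\rho_{ext}\equiv0$. Two runs with the same labels that start in $\{V\le\varepsilon\}$ remain there, so their outputs stay $\varepsilon$-close. For lower bounds we use approximate bisimulation with matching labels \cite{GP}, which here reads as follows.

\begin{definition}\label{def:bis}
Let $F_v(\X)\subseteq\X$ for all $v$. A finite system $\hat\Sigma$ is \emph{$\varepsilon$-bisimilar} to $\Sigma$ on $\X$ if there is a relation $R\subseteq\X\times\hat\X$, projecting onto both factors, with the following property. For all $(x,\hat x)\in R$ and $v\in\mathbb V$, we have $\|x-\hat h(\hat x)\|\le\varepsilon$, the state $\hat x$ has a $v$-successor, and each $v$-successor $\hat x^+$ satisfies $(F_v(x),\hat x^+)\in R$.
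\end{definition}

\section{Compositionality Result}

\subsection{Interconnected systems}
\begin{definition}
Let $M_1,\dots,M_m$ be coupling matrices, and put $n=\sum_in_i$ and $h(x)=[h_1(x_1);\dots;h_N(x_N)]$. The \emph{network} $\Sigma$ has labels $v=(q,u_1,\dots,u_N)\in\mathbb V=[1;m]\times\prod_i\U_i$ and maps
\[
F_v(x)_i=g_i\big(x_i,u_i,(M_qh(x))_i\big).
\]
Its \emph{graph} has an edge from $k$ to $i$ if the block $(M_q)_{ik}$ is nonzero for some $q$. The set $B(j,t)$ consists of the vertices from which $j$ can be reached along at most $t$ edges.
\end{definition}

\begin{assumption}\label{as:2}
For every $q$ and every $y=[y_1;\dots;y_N]$, we have $\sum_is_i((M_qy)_i,y_i)\le0$.
\end{assumption}

For $m=1$, this is the matrix inequality of \cite[Theorem 2]{SGZ} for the storage functions of \cite[Theorem 3]{SGZ}, with the weights $\mu_i$ absorbed into $\G_i$ and $s_i$. Both assumptions are in force from now on.

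Fix a partition $[1;N]=L\cup J$ such that all subsystems in $L$ are linear. Either part may be empty. Let $\bar n\ge1$ bound $n_i$ and $p_i$ for all $i\in J$. For $\lambda\in(0,1)$ and $a\in\R^N$, define
\begin{equation}\label{eq:Gamma}
\Gamma_\lambda(a)=\max_{j\in[1;N],\ t\ge0}\ \lambda^t\Big(\sum_{i\in B(j,t)}a_i^2\Big)^{1/2}.
\end{equation}
This is a norm, nondecreasing in each $|a_i|$, and $\|a\|\le\Gamma_\lambda(a)\le|a|$. In this section and the next, we fix
\[
\lambda\in(\rho,1),\qquad\theta=\rho/\lambda\in(\rho,1),\qquad\kappa=(1+\theta)/2.
\]

\subsection{From storage functions to a simulation function}
The simulation function has two ingredients. The first is the metric
\[
\dd(x,x')=\sup_{t\ge0}\ \max_{\mathbf v\in\mathbb V^t}\ \theta^{-t}\|F_{\mathbf v}(x)-F_{\mathbf v}(x')\|,
\]
a standard construction in converse Lyapunov theory.

\begin{lemma}\label{lem:cone}
For all $x,x'$ and $v$,
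\[
\|x-x'\|\le\dd(x,x')\le K\,\Gamma_\lambda\big((|x_i-x_i'|)_{i}\big),\qquad
\dd(F_v(x),F_v(x'))\le\theta\,\dd(x,x').
\]
\end{lemma}

\begin{proof}
The first and last inequalities follow from the definition of $\dd$. By \eqref{eq:diss} and Assumption~\ref{as:2}, each $F_v$ contracts $\sum_i\G_i$ by the factor $\rho^2$. Hence $|F_{\mathbf v}(x)-F_{\mathbf v}(x'')|\le K\rho^t|x-x''|$ for all $x''$ and $\mathbf v\in\mathbb V^t$.

Fix $j$. Let $x''$ agree with $x'$ on the blocks in $B(j,t)$ and with $x$ elsewhere. Block $j$ of $F_{\mathbf v}$ depends only on the blocks in $B(j,t)$, so $F_{\mathbf v}(x')_j=F_{\mathbf v}(x'')_j$. Therefore
\[
\theta^{-t}|F_{\mathbf v}(x)_j-F_{\mathbf v}(x')_j|\le K\lambda^t\Big(\sum_{i\in B(j,t)}|x_i-x_i'|^2\Big)^{1/2}.\qedhere
\]
\end{proof}

The second ingredient is a norm on the space $\mathcal X_L\subseteq\R^n$ of vectors whose blocks in $J$ vanish. Let $x_L$ denote the coordinate projection of $x$ onto $\mathcal X_L$. For $\xi\in\mathcal X_L$, let $y(\xi)$ have blocks $C_i\xi_i$ on $L$ and zero on $J$, and put $\omega=M_qy(\xi)$. Define linear maps $\bA_q:\mathcal X_L\to\mathcal X_L$ and $\bE_q:\mathcal X_L\to\prod_{i\in J}\R^{p_i}$ by
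\[
(\bA_q\xi)_i=A_i\xi_i+D_i\omega_i\quad(i\in L),\qquad
(\bE_q\xi)_i=(X_i^{11}/\underline a)^{1/2}\omega_i\quad(i\in J).
\]
Since $h(x+\xi)-h(x)=y(\xi)$, linearity and \eqref{eq:lipw} give, for $v=(q,u)$,
\begin{equation}\label{eq:split}
F_v(x+\xi)_L=F_v(x)_L+\bA_q\xi,\qquad
|F_v(x+\xi)_i-F_v(x)_i|\le|(\bE_q\xi)_i|\quad(i\in J).
\end{equation}
For $t\ge0$, let $\mathcal T_t$ be the family of all maps $\bA_{q_t}\cdots\bA_{q_1}$ and $\bE_q\bA_{q_t}\cdots\bA_{q_1}$. It has at most $2m^{t+1}$ members.

\begin{lemma}\label{lem:lin}
Every $T\in\mathcal T_t$ satisfies $|T|\le K\rho^t$.
\end{lemma}

\begin{proof}
Assumption~\ref{as:2} with $y=y(\xi)$ gives
\[
\sum_{i\in L}s_i(\omega_i,C_i\xi_i)\le-\sum_{i\in J}\omega_i^TX_i^{11}\omega_i=-\underline a|\bE_q\xi|^2.
\]
Put $\G_L(x,x')=\sum_{i\in L}\G_i(x_i,x_i')$. Summing \eqref{eq:diss} over $L$ and using \eqref{eq:split}, we obtain
\[
\G_L\big(F_v(x)+\bA_q\xi,F_v(x)\big)+\underline a|\bE_q\xi|^2\le\rho^2\G_L(x+\xi,x).
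\]
Iterate this along any trajectory with modes $q_1,\dots,q_t,q$, and apply \eqref{eq:quad}. The two kinds of maps in $\mathcal T_t$ then have norms at most $K\rho^t$ and $K\rho^{t+1}$, respectively.
\end{proof}

By Lemma~\ref{lem:lin}, the expression
\[
\|\xi\|_*=\sup_{t\ge0}\ \max_{T\in\mathcal T_t}\ \theta^{-t}\|T\xi\|
\]
is finite. The family $\mathcal T_0$ contains the identity and each $\bE_q$, and $T\in\mathcal T_t$ implies $T\bA_q\in\mathcal T_{t+1}$. So $\|\cdot\|_*$ is a norm on $\mathcal X_L$, and
\begin{equation}\label{eq:star}
\|\xi\|\le\|\xi\|_*,\qquad\|\bE_q\xi\|\le\|\xi\|_*,\qquad\|\bA_q\xi\|_*\le\theta\|\xi\|_*.
\end{equation}

The next theorem combines the two ingredients. The vector $r$ in it stands for the error of one abstract transition.

\begin{theorem}\label{thm:comp}
Let Assumptions \ref{as:1} and \ref{as:2} hold. Put $\chi=2K\sqrt{\bar n}\,(1+\Gamma_\lambda(\mathbf 1_J))/(1-\theta)$ and
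\[
V(x,\hat x)=\inf_{\xi\in\mathcal X_L}\big\{\dd(x,\hat x+\xi)+\chi\|\xi\|_*\big\},\qquad
\Phi(r)=K\,\Gamma_\lambda(|r|_J)+\chi\|r_L\|_*,
\]
where $|r|_J\in\R^N$ has entries $|r_i|$ on $J$ and zero on $L$. Then $V$ is continuous, and for all $x,\hat x,r\in\R^n$ and $v\in\mathbb V$,
\begin{gather}
\|x-\hat x\|\le V(x,\hat x)\le\Phi(x-\hat x),\label{eq:V1}\\
V\big(F_v(x),F_v(\hat x)-r\big)\le\kappa V(x,\hat x)+\Phi(r).\label{eq:V2}
\end{gather}
\end{theorem}

\begin{proof}
As $\dd$ is a metric with $\dd(x,x')\le K|x-x'|$, the function $V$ is Lipschitz. The lower bound in \eqref{eq:V1} follows from $\|x-\hat x\|\le\|x-\hat x-\xi\|+\|\xi\|$ and $\chi\ge1$. For the upper bound, take $\xi=(x-\hat x)_L$ and apply Lemma~\ref{lem:cone}.

To prove \eqref{eq:V2}, let $v=(q,u)$ and $\hat x^+=F_v(\hat x)-r$. Given $\xi\in\mathcal X_L$, put
\[
\xi^+=\bA_q\xi+r_L,\qquad\zeta=F_v(\hat x+\xi)-(\hat x^++\xi^+).
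\]
By \eqref{eq:split} and \eqref{eq:star}, $\zeta_L=0$, and for $i\in J$,
\[
|\zeta_i|\le|(\bE_q\xi)_i|+|r_i|\le\sqrt{\bar n}\,\|\xi\|_*+|r_i|.
\]
The triangle inequality through $F_v(\hat x+\xi)$ and Lemma~\ref{lem:cone} now give
\[
\dd(F_v(x),\hat x^++\xi^+)\le\theta\,\dd(x,\hat x+\xi)+K\sqrt{\bar n}\,\Gamma_\lambda(\mathbf 1_J)\|\xi\|_*+K\,\Gamma_\lambda(|r|_J).
\]
Also $\|\xi^+\|_*\le\theta\|\xi\|_*+\|r_L\|_*$. The choice of $\chi$ ensures $K\sqrt{\bar n}\,\Gamma_\lambda(\mathbf 1_J)+\theta\chi\le\kappa\chi$. Since $\theta\le\kappa$, it follows that
\[
V(F_v(x),\hat x^+)\le\kappa\big(\dd(x,\hat x+\xi)+\chi\|\xi\|_*\big)+\Phi(r).
\]
Taking the infimum over $\xi$ finishes the proof.
\end{proof}

\section{Construction of Symbolic Models}

We now look for a rounding that keeps $\|r_L\|_*$ bounded independently of $N$. We use the following result of Akbas and Sra \cite[Proposition 3.2]{AS}, which they deduce from \cite[Corollary 2.3]{GFL}.

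\begin{lemma}\label{lem:fisher}
Let $\Omega\subseteq\R^\ell$ be open and convex, with $\Omega=-\Omega$. Let $\pp\in W^{1,1}(\R^\ell)$ be a probability density that vanishes almost everywhere outside $\Omega$. Suppose that its Fisher matrix satisfies $\int_{\{\pp>0\}}\nabla\pp\,\nabla\pp^T/\pp\preceq P$, where $P\succ0$. Then every finite family of vectors $z_k$ with $z_k^TPz_k<1/9$ admits signs $\sigma_k\in\{-1,1\}$ such that $\sum_k\sigma_kz_k\in\Omega$.
\end{lemma}

From it we derive one rounding that serves many matrices at once. The use of a Gaussian density with a barrier follows \cite{AS}, and the cosine profile comes from \cite{SV,GFL}. Making the barrier flat near the origin produces a condition on the thresholds of the type known from partial colorings \cite{LM}.

\begin{lemma}\label{lem:round}
Let $(T_s)$ be a countable family of matrices with $\ell$ columns and $|T_s|\le1$. Let $b_s\ge1$ satisfy $\sum_s\ee^{-b_s^2/2}\le1$. Then every $z\in\R^\ell$ has a rounding $\hat z\in\Z^\ell$ such that $\|T_s(z-\hat z)\|\le16b_s$ for all $s$.
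\end{lemma}

\begin{proof}
A point has finitely many roundings, so we may assume that the family is finite.

\emph{Step 1: a density.} List the nonzero rows $a$ of all the $T_s$, with multiplicity, and put $b_a=b_s$ for a row of $T_s$. Rows and columns of each $T_s$ have Euclidean norm at most one. Thus
\begin{equation}\label{eq:cols}
|a|\le1,\qquad\sum_aa_k^2\,\ee^{-b_a^2/2}\le1\quad(k\in[1;\ell]).
\end{equation}
Let $\psi_a(\tau)$ equal $1$ for $|\tau|\le b_a$, equal $\cos^2(\pi(|\tau|-b_a)/2)$ for $b_a\le|\tau|\le b_a+1$, and vanish elsewhere. It is even and log-concave, and its derivative is Lipschitz. The function $\phi_a=-\ln\psi_a$ satisfies $\phi_a''=0$ for $|\tau|<b_a$, and $\psi_a\phi_a''=\pi^2/2$ for $b_a<|\tau|<b_a+1$. Consider the probability density
\[
\pp(x)\propto\ee^{-|x|^2/2}\prod_a\psi_a(a^Tx).
\]
It is positive exactly on $\Omega=\{x:|a^Tx|<b_a+1\text{ for all }a\}$. It lies in $W^{2,1}(\R^\ell)$, so $\int\partial_k^2\pp=0$. Almost everywhere on $\Omega$ we have $\partial_k^2\pp=(\partial_k\pp)^2/\pp+\pp\,\partial_k^2\ln\pp$, and the last term is bounded by a multiple of $\ee^{-|x|^2/2}$. Hence
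\begin{equation}\label{eq:fisher}
\int_\Omega\frac{(\partial_k\pp)^2}{\pp}=1+\sum_aa_k^2\int_\Omega\phi_a''(a^Tx)\,\pp(x)\,dx.
\end{equation}

\emph{Step 2: signs.} Fix a row $a$. Under $\pp$, the variable $a^Tx$ has density proportional to $\psi_aG$, where $G(\tau)=\ee^{-\tau^2/(2|a|^2)}G_0(\tau)$ and
\[
G_0(\tau)=\int_{a^\perp}\ee^{-|y|^2/2}\prod_{a'\ne a}\psi_{a'}\big(a'^T(y+\tau a/|a|^2)\big)\,dy.
\]
Here $a'$ runs over the other entries of the list. The function $G_0$ is even. It is log-concave, because marginals of log-concave functions are log-concave \cite{Pre}. So it is nonincreasing on $[0,\infty)$, and $|a|\le1$ gives $G(\tau+b_a)\le\ee^{-b_a^2/2}G(\tau)$ for $\tau\ge0$. Since $\psi_a=1$ on $[0,1]$,
\[
\int_\Omega\phi_a''(a^Tx)\,\pp(x)\,dx\le\frac{\pi^2}{2}\,\frac{\int_{b_a}^{b_a+1}G}{\int_0^1G}\le\frac{\pi^2}{2}\,\ee^{-b_a^2/2}.
\]
By \eqref{eq:cols} and \eqref{eq:fisher}, the diagonal entries of the Fisher matrix are at most $1+\pi^2/2<6$. Apply Lemma~\ref{lem:fisher} with $P$ equal to this matrix plus the identity, and with $z_k$ the $k$-th unit vector divided by $8$. This is allowed because $7/64<1/9$. We obtain $\sigma\in\{-1,1\}^\ell$ with $\sigma/8\in\Omega$, so that
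\[
\|T_s\sigma\|\le8(b_s+1)\le16b_s\quad\text{for all }s.
\]
Deleting columns preserves the hypotheses, so such signs exist on every subset of the coordinates.

\emph{Step 3: rounding.} This step is the argument of \cite{LSV}. Suppose $z\in2^{-l}\Z^\ell$ with $l\ge1$. Choose signs as above on the coordinates that are odd multiples of $2^{-l}$, and add $2^{-l}$ times these signs to $z$. The new point lies in $2^{-(l-1)}\Z^\ell$ and in the cell $\prod_k[\lfloor z_k\rfloor,\lceil z_k\rceil]$. Repeating, we reach a rounding $\hat z$ with $\|T_s(z-\hat z)\|\le16b_s\sum_{l\ge1}2^{-l}=16b_s$. A general $z$ is a limit of dyadic points of its cell. Along a subsequence their roundings coincide, and the bounds pass to the limit.
\end{proof}

Choose grid widths $\eta_i>0$. Let $\bar\eta_L=\max_{i\in L}\eta_i$, with $\bar\eta_L=0$ if $L=\emptyset$. Let $\eta_J\in\R^N$ have entries $\eta_i$ on $J$ and zero on $L$. For $z\in\mathcal X_L$, let $Q(z)$ be a rounding of $z$ to $\prod_i\eta_i\Z^{n_i}$ that minimizes $\|z-Q(z)\|_*$.

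\begin{lemma}\label{lem:Q}
For every $z\in\mathcal X_L$, we have $\|z-Q(z)\|_*\le32K\bar\eta_L\sqrt{\ln(2m)/(1-\lambda^2)}$.
\end{lemma}

\begin{proof}
Assume $L\ne\emptyset$. For $T\in\mathcal T_t$, the matrix $(K\rho^t\bar\eta_L)^{-1}T\,\mathsf{diag}(\eta_iI_{n_i})_{i\in L}$ has norm at most one by Lemma~\ref{lem:lin}. Give it the threshold $b_t=2\sqrt{(t+1)\ln2m}\ge1$. Then
\[
\sum_{t\ge0}\#\mathcal T_t\;\ee^{-b_t^2/2}\le\sum_{t\ge0}2m^{t+1}(2m)^{-2(t+1)}\le\frac23.
\]
Lemma~\ref{lem:round} yields a rounding $\hat z$ such that
\[
\theta^{-t}\|T(z-\hat z)\|\le32K\bar\eta_L\,\lambda^t\sqrt{(t+1)\ln2m}\qquad(t\ge0,\ T\in\mathcal T_t).
\]
Finally, $(t+1)\lambda^{2t}\le\sum_{s=0}^t\lambda^{2s}\le1/(1-\lambda^2)$.
\end{proof}

Let $\X_i$ be a box with vertices in $\eta_i\Z^{n_i}$, and let $\X=\prod_i\X_i$ be the operating region. Let $\W_i$ be boxes with $M_qh(\X)\subseteq\prod_i\W_i$ for all $q$. We call the boxes \emph{invariant} if $g_i(\X_i\times\U_i\times\W_i)\subseteq\X_i$ for all $i$. Invariance is assumed only where stated.

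\begin{definition}\label{def:model}
Choose a finite set $\hat\W_i\subseteq\W_i$ and a map $\vartheta_i:\W_i\to\hat\W_i$ such that
\begin{equation}\label{eq:wq}
(w-\vartheta_i(w))^TX_i^{11}(w-\vartheta_i(w))<\underline a\,\eta_i^2/4\qquad(w\in\W_i).
\end{equation}
The \emph{local model} $\hat\Sigma_i$ has:
\begin{itemize}
\item the state set $\hat\X_i=\X_i\cap\eta_i\Z^{n_i}$, and its state as output;
\item external inputs $u_i\in\U_i$ and internal inputs $(\hat w_i,\beta_i)\in\hat\W_i\times\{-1,0,1\}^{n_i}$;
\item the successor $\hat x_i^+=[g_i(\hat x_i,u_i,\hat w_i)]_{\eta_i}+\eta_i\beta_i$, the transition being disabled if this point is outside $\hat\X_i$.
\end{itemize}
The \emph{symbolic model} $\hat\Sigma$ has the state set $\hat\X=\prod_i\hat\X_i$. At the state $\hat x$ and label $v=(q,u)$, all local models move simultaneously, with internal inputs
\[
\hat w_i=\vartheta_i\big((M_qh(\hat x))_i\big),\qquad
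\beta_i=\begin{cases}0,&i\in J,\\
\eta_i^{-1}\big(Q(F_v(\hat x)_L)_i-[g_i(\hat x_i,u_i,\hat w_i)]_{\eta_i}\big),&i\in L.\end{cases}
\]
\end{definition}

This interconnection is well defined. By \eqref{eq:lipw} and \eqref{eq:wq},
\begin{equation}\label{eq:res}
\big\|F_v(\hat x)_i-[g_i(\hat x_i,u_i,\hat w_i)]_{\eta_i}\big\|<\eta_i.
\end{equation}
For $i\in L$, the entries of $\beta_i$ are therefore integers of absolute value less than $2$. We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:1} and \ref{as:2} hold, let $\lambda\in(\rho,1)$, and let $\hat\Sigma$ be as in Definition~\ref{def:model}. Put
\begin{equation}\label{eq:eps}
\varepsilon=C_\lambda\Big(\Gamma_\lambda(\eta_J)+\bar\eta_L\sqrt{\ln2m}\,\big(1+\Gamma_\lambda(\mathbf 1_J)\big)\Big),\qquad
C_\lambda=\frac{128K^2\sqrt{\bar n}}{(1-\rho/\lambda)^2\sqrt{1-\lambda^2}}.
\end{equation}
Then the function $V$ of Theorem~\ref{thm:comp} is a simulation function of precision $\varepsilon$ from $\hat\Sigma$ to $\Sigma$. Moreover:
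\begin{enumerate}
\item[(i)] $V(\hat x,\hat x)=0$ for all $\hat x\in\hat\X$, and each $x\in\X$ has some $\hat x\in\hat\X$ with $V(x,\hat x)\le\varepsilon$.
\item[(ii)] If $V(x,\hat x)\le\varepsilon$ and $v$ is disabled at $\hat x$, then $F_v(x)$ is within $\varepsilon$ of a point outside $\X$.
\item[(iii)] If the boxes are invariant, then $\hat\Sigma$ is $\varepsilon$-bisimilar to $\Sigma$ on $\X$.
\end{enumerate}
\end{theorem}

\begin{proof}
Call $r\in\R^n$ \emph{small} if $\|r_i\|\le\eta_i$ for $i\in J$ and $\|r_L\|_*$ obeys the bound of Lemma~\ref{lem:Q}. As $1-\kappa=(1-\theta)/2$, every small $r$ satisfies
\[
\Phi(r)\le K\sqrt{\bar n}\,\Gamma_\lambda(\eta_J)+32K\chi\,\bar\eta_L\sqrt{\frac{\ln2m}{1-\lambda^2}}\le(1-\kappa)\varepsilon.
\]
Let $\hat x^+$ be the grid point computed in Definition~\ref{def:model}, whether or not it lies in $\hat\X$. Then $\hat x_L^+=Q(F_v(\hat x)_L)$. By \eqref{eq:res} and Lemma~\ref{lem:Q}, the vector $F_v(\hat x)-\hat x^+$ is small. So \eqref{eq:V2} gives
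\begin{equation}\label{eq:step}
V(F_v(x),\hat x^+)\le\kappa V(x,\hat x)+(1-\kappa)\varepsilon.
\end{equation}
Together with \eqref{eq:V1}, this verifies Definition~\ref{def:sim}. It also proves (ii), because a disabled label has $\hat x^+\notin\X$.

For (i), $V(\hat x,\hat x)=0$ follows from \eqref{eq:V1}. Given $x\in\X$, take $\hat x_L=Q(x_L)$ and $\hat x_i=[x_i]_{\eta_i}$ for $i\in J$. The vertices of $\X$ are grid points, so $\hat x\in\hat\X$. The vector $x-\hat x$ is small, and \eqref{eq:V1} applies.

For (iii), invariance makes each $\hat x_i^+$ a rounding of a point of $\X_i$, so no label is disabled. By (i) and \eqref{eq:step}, the relation $\{V\le\varepsilon\}$ satisfies Definition~\ref{def:bis}.
\end{proof}

\begin{corollary}\label{cor:free}
In Theorem~\ref{thm:main}, let $\eta_i=\eta$ for all $i$. Then $\varepsilon\le3C_\lambda\,\eta\sqrt{\ln2m}\,(1+\Gamma_\lambda(\mathbf 1_J))$. In particular:
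\begin{enumerate}
\item[(a)] On every graph, $\varepsilon\le3C_\lambda\,\eta\sqrt{\ln2m}\,(1+\sqrt{\#J})$, whatever the number of linear subsystems.
\item[(b)] If $\#B(j,t)\le\gamma(t)$ for all $j,t$, where $\gamma(t)^{1/t}\to1$, then $\varepsilon\le C\eta\sqrt{\ln 2m}$ with $C$ depending only on $K$, $\rho$, $\lambda$, $\bar n$ and $\gamma$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $\Gamma_\lambda(\eta_J)=\eta\,\Gamma_\lambda(\mathbf 1_J)$ and $2\sqrt{\ln2m}\ge1$. Also $\Gamma_\lambda(\mathbf 1_J)\le\sqrt{\#J}$, and in case (b), $\Gamma_\lambda(\mathbf 1_J)\le\sup_t\lambda^t\sqrt{\gamma(t)}<\infty$.
\end{proof}

\begin{remark}
Under Assumption~\ref{as:1}, each subsystem contributes at least $\underline a\eta^2/4$ to the additive constant in \cite[Theorems 2 and 3]{SGZ}. This is the origin of the order $\eta\sqrt N$. The two matching conditions on the abstract coupling in \cite[Theorem 2]{SGZ} are not needed here, since internal inputs are quantized, as in \cite{SZ}. Each $\hat\Sigma_i$ is built from local data, and the feedback $\nu_i=\mathcal H_i(x_i)+u_i$ remains local.

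On the other hand, \cite{SGZ} allows general comparison functions, which we do not cover. The map $Q$ acts on all linear subsystems jointly, and we make no claim about the cost of evaluating it. It disappears if one takes $L=\emptyset$, which is always permitted. The constant $C_\lambda$ is large and has not been optimized.
\end{remark}

\section{Lower Bounds on the Size of Symbolic Models}

The bounds of this section hold for all finite systems, whether or not they are compositional, deterministic or based on a grid. They start from the usual volume bound for covering numbers. Call $x,x'\in\X$ \emph{$\varepsilon$-inseparable} if $\|F_{\mathbf v}(x)-F_{\mathbf v}(x')\|\le2\varepsilon$ for every word $\mathbf v$.

\begin{lemma}\label{lem:vol}
Let $\hat\Sigma$ be $\varepsilon$-bisimilar to $\Sigma$ on $\X$. If a compact set $\mathcal Z$ contains $x-x'$ for all $\varepsilon$-inseparable $x,x'$, then $\#\hat\X\ge\operatorname{vol}\X/\operatorname{vol}\mathcal Z$.
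\end{lemma}

\begin{proof}
Suppose $x$ and $x'$ are related to a common abstract state. By induction on the length of $\mathbf v$, so are $F_{\mathbf v}(x)$ and $F_{\mathbf v}(x')$. Hence $x$ and $x'$ are $\varepsilon$-inseparable. The points related to one abstract state thus lie in a translate of $\mathcal Z$, and these translates cover $\X$.
\end{proof}

Let $G$ be a connected undirected simple graph on $[1;N]$, with $N\ge2$, degrees $n_i$ and $n=\sum_in_i$. Define
\[
\mathcal N_\lambda(\varepsilon)=\min\Big\{\prod_i\eta_i^{-n_i}\ :\ \eta\in\R^N_{>0},\ \Gamma_\lambda(\eta)\le\varepsilon\Big\}.
\]
The next theorem shows that this quantity governs the worst-case size of symbolic models on $G$.

\begin{theorem}\label{thm:graph}
Let $0<\mu<\rho<\lambda<1$ and $0<\varepsilon\le1/4$. Consider the networks with graph $G$ and $m=1$ that satisfy Assumptions \ref{as:1} and \ref{as:2} with $K=1$ and rate $\rho$, and have invariant boxes $\X_i=\W_i=[-1,1]^{n_i}$.
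\begin{enumerate}
\item[(a)] Each of them has an $\varepsilon$-bisimilar model with at most $(6C_\lambda)^n\mathcal N_\lambda(\varepsilon)$ states, where $\bar n=\max_in_i$.
\item[(b)] For one of them, which does not depend on $\varepsilon$, every $\varepsilon$-bisimilar finite system has at least $\big(\mu\sqrt{1-\mu^2}/(2\ee)\big)^n\mathcal N_\mu(\varepsilon)$ states.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\eta^*$ attain $\mathcal N_\lambda(\varepsilon)$. Since $\eta_i^*/C_\lambda\le1$, there is $\eta_i\in[\eta_i^*/(2C_\lambda),\eta_i^*/C_\lambda]$ with $1/\eta_i$ an integer. Apply Theorem~\ref{thm:main} with $L=\emptyset$. The model has $\prod_i(2/\eta_i+1)^{n_i}\le\prod_i(3/\eta_i)^{n_i}$ states, as required.

(b) \emph{The network.} The state $x_i=(x_{ik})_k$ has one coordinate for each neighbor $k$ of $i$, thought of as a message from $i$ to $k$. Put $h_i(x_i)=x_i$ and $w_i=(x_{ki})_k$, so that the coupling matrix is a permutation. By compactness, there is a finite set $\mathcal A_i$ of unit vectors such that $\max_{a\in\mathcal A_i}\rho\,a^Tw\ge\mu|w|$ for all $w\in\R^{n_i}$.

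An input $u_i=(k,a,z)$ consists of a neighbor $k$, a vector $a\in\mathcal A_i$, and an offset $z\in\frac12\Z$ with $|z|\le\sqrt{n_i}+1$. It sets
\[
x_{ik}^+=\operatorname{sat}(\rho\,a^Tw_i+z),
\]
where $\operatorname{sat}$ is the projection onto $[-1,1]$, and it sets the other coordinates of $x_i^+$ to zero. Both assumptions hold with $\G_i(x,x')=|x-x'|^2$ and $s_i(w,y)=\rho^2(|w|^2-|y|^2)$, and the boxes are invariant.

\emph{Inseparable pairs.} Let $x,x'$ be $\varepsilon$-inseparable. Fix a vertex $j$ and a shortest-path tree rooted at $j$. We build one word, step by step, and apply it to both states. Let $w_i(t)$ and $w_i'(t)$ be the two internal inputs at time $t$, and put $\omega_i(t)=|w_i(t)-w_i'(t)|$. Each $i\ne j$ sends its message to its parent, and $j$ sends to any neighbor. Subsystem $i$ uses $a$ and $z$ such that
\[
\rho\,a^T(w_i(t)-w_i'(t))\ge\mu\,\omega_i(t),\qquad|\rho\,a^Tw_i(t)+z|\le1/4.
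\]
The message in the first run lies in $[-1/4,1/4]$. By inseparability, the message in the second lies in $[-3/4,3/4]$. Neither is saturated, so they differ by at least $\mu\,\omega_i(t)$. Consequently,
\[
\mu\,\omega_j(t)\le2\varepsilon,\qquad\omega_i(t+1)^2\ge\mu^2\sum_{k\text{ child of }i}\omega_k(t)^2.
\]
By induction, the sum of $\omega_k(0)^2$ over the vertices at distance exactly $t$ from $j$ is at most $\mu^{-2t}\omega_j(t)^2\le4\varepsilon^2\mu^{-2t-2}$. Sum over the distances up to $t$. As $j$ was arbitrary and $\omega(0)$ does not depend on $j$, we get
\begin{equation}\label{eq:insep}
\Gamma_\mu(\omega(0))\le c\,\varepsilon,\qquad c:=\frac{2}{\mu\sqrt{1-\mu^2}}.
\end{equation}

\emph{Volume.} Now let $\eta^*$ attain $\mathcal N_\mu(\varepsilon)$. It maximizes $\sum_in_i\ln\eta_i$ over the convex set $\{\eta\ge0:\Gamma_\mu(\eta)\le\varepsilon\}$. The first-order condition says that $\sum_in_i\eta_i/\eta_i^*\le n$ throughout this set. With \eqref{eq:insep}, this yields
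\[
\sum_i\frac{\|w_i(0)-w_i'(0)\|_1}{\eta_i^*}\le\sum_i\frac{n_i\,\omega_i(0)}{\eta_i^*}\le cn.
\]
The vector $w(0)-w'(0)$ is a fixed permutation of $x-x'$. Hence $x-x'$ lies in a fixed cross-polytope of volume
\[
\frac{(2cn)^n}{n!}\prod_i(\eta_i^*)^{n_i}\le\frac{(2\ee c)^n}{\mathcal N_\mu(\varepsilon)}.
\]
Since $\operatorname{vol}\X=2^n$, Lemma~\ref{lem:vol} gives the claim.
\end{proof}

\begin{corollary}\label{cor:thr}
Let $\Delta\ge3$, and consider networks satisfying Assumptions \ref{as:1} and \ref{as:2} on undirected graphs of maximum degree at most $\Delta$.
\begin{enumerate}
\item[(a)] If $\rho^2(\Delta-1)<1$, the model with $L=\emptyset$ and common width $\eta$ has precision $C\eta$, where $C$ depends only on $K$, $\rho$, $\Delta$ and $\bar n$.
\item[(b)] If $\rho^2(\Delta-1)>1$, there is a sequence of such networks, with $m=K=1$ and invariant boxes $[-1,1]^\Delta$, for which the following holds. For every $\varepsilon\in(0,1/4]$, all sequences of $\varepsilon$-bisimilar finite systems satisfy $(\#\hat\X)^{1/N}\to\infty$.
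\end{enumerate}
\end{corollary}

\begin{proof}
(a) Take $\lambda=(\Delta-1)^{-1/2}$ in Theorem~\ref{thm:main}. Since $\#B(j,t)\le3(\Delta-1)^t$, we have $\Gamma_\lambda(\eta_J)\le\sqrt3\,\eta$.

(b) Choose $\mu<\rho$ with $\mu^2(\Delta-1)>1$. For each $t$ there is a connected $\Delta$-regular graph of girth greater than $2t$ \cite{ES}, and on it $\#B(i,t)\ge(\Delta-1)^t$ for all $i$. If $\Gamma_\mu(\eta)\le\varepsilon$, summation over the centers $j$ gives
\[
\mu^{2t}(\Delta-1)^t\sum_i\eta_i^2\le\mu^{2t}\sum_j\sum_{i\in B(j,t)}\eta_i^2\le N\varepsilon^2.
\]
By the inequality of arithmetic and geometric means, $\mathcal N_\mu(\varepsilon)^{1/n}\ge(\mu^2(\Delta-1))^{t/2}/\varepsilon$. Apply Theorem~\ref{thm:graph}(b) and let $t\to\infty$.
\end{proof}

Our last theorem shows that the factors $\sqrt{\ln2m}$ and $\sqrt{\#J}$ in Corollary~\ref{cor:free} are each of the right order, already for scalar subsystems.

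\begin{theorem}\label{thm:star}
Let $\rho\in(0,1)$, let $d,k\ge1$ be integers, and put $N=k(d+1)$. There are two networks of $N$ scalar subsystems that satisfy Assumptions \ref{as:1} and \ref{as:2} with $K=1$ and rate $\rho$, have invariant boxes, and are as follows:
\begin{enumerate}
\item[(a)] in the first, all subsystems are linear and $m=2^d$;
\item[(b)] in the second, $m=1$ and each connected component has $d$ nonlinear subsystems.
\end{enumerate}
For both networks and every $\varepsilon\in(0,1]$, each $\varepsilon$-bisimilar finite system has at least $\big(\rho^2\sqrt d/(4\ee\varepsilon)\big)^N$ states. Theorem~\ref{thm:main} provides one with at most $(C\sqrt d/\varepsilon)^N$ states, where $C$ depends only on $\rho$.
\end{theorem}

\begin{proof}
Put $\alpha=\rho/\sqrt2$. Take $k$ disjoint stars, each with a hub $x_0\in[-d,d]$ and leaves $x_1,\dots,x_d\in[-1,1]$, evolving by
\[
x_l^+=\alpha u_lx_l\quad(l\in[1;d]),\qquad x_0^+=\alpha w_0,\qquad w_0=d^{-1/2}\sum_{l=1}^dq_lx_l.
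\]
The leaves receive the internal input zero, and every $\W_i$ is $[-d,d]$. In (a), $u_l=1$, and $q\in\{-1,1\}^d$ is the mode, common to all stars. In (b), $q_l=1$, and $u_l\in\{-1,1\}$ is the input of the leaf. The coupling matrices have norm one. Both assumptions hold with $\G_i=|x-x'|^2$ and $s_i(w,y)=\alpha^2(w^2-y^2)$, and the boxes are invariant.

Let $\zeta$ be the difference of an $\varepsilon$-inseparable pair, restricted to one star. Then $|\zeta_0|\le2\varepsilon$. Choose $q_l$ in (a), or $u_l$ in (b), to be the sign of $\zeta_l$. After one step in (a), or two steps in (b), the hubs differ by at least $\alpha^2d^{-1/2}\sum_{l\ge1}|\zeta_l|$. Thus $\sum_{l\ge1}|\zeta_l|\le R:=4\varepsilon\sqrt d/\rho^2$ in every star. Lemma~\ref{lem:vol} gives
\[
\#\hat\X\ge\Big(\frac{2d}{4\varepsilon}\cdot\frac{2^d\,d!}{(2R)^d}\Big)^k\ge\Big(\frac{\rho^2\sqrt d}{4\ee\varepsilon}\Big)^{N}.
\]

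For the upper bound, take $\lambda=\sqrt\rho$. Let $J$ be empty in (a) and the set of leaves in (b). In both cases $\sqrt{\ln2m}\,(1+\Gamma_\lambda(\mathbf 1_J))\le2\sqrt d$. By Corollary~\ref{cor:free}, the common width $\eta=1/\lceil6C_\lambda\sqrt d/\varepsilon\rceil$ suffices. The model has at most $d^k(3/\eta)^N\le(6/\eta)^N$ states.
\end{proof}

\section{Examples}\label{sec:ex}

In all examples $\G_i(x,x')=|x-x'|^2$, so $K=1$, and the grids have a common width $\eta$.

First consider the network of \cite{SGZ}, namely $x^+=\ee^{-\tau\mathcal L}x+\nu$, where $\tau>0$ and $\mathcal L$ is the Laplacian of an undirected graph. With $\mathcal H_i(x_i)=-x_i/2$, it has $g_i=x_i/2+w_i+u_i$ and $M=\ee^{-\tau\mathcal L}-I$. Inequality \eqref{eq:diss} holds with $\rho=1/2$ and $s_i(w,y)=|w|^2+w^Ty$. Assumption~\ref{as:2} reads $M^2+M\preceq0$, which is true because $M$ is symmetric with spectrum in $(-1,0]$. Theorem~\ref{thm:main} with $J=\emptyset$ gives precision $C\eta$, with one absolute constant $C$ for all graphs, all $\tau$ and all $N$. If the graph switches among $m$ choices, the precision is $O(\eta\sqrt{\ln2m})$.

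Next let $N\ge8$ be a power of two, and let $M$ be the orthogonal Sylvester--Hadamard matrix. Its entries are $\pm N^{-1/2}$ and its first row is positive. Take scalar subsystems $x_i^+=w_i/2+u_i$. The assumptions hold with $\rho=1/2$ and $s_i(w,y)=(w^2-y^2)/4$. The absolute values of the off-diagonal entries of $M/2$ form a matrix of spectral radius $(N-1)/(2\sqrt N)>1$. So no local linear feedback makes this network contract a weighted infinity norm, which is what a small-gain argument in maximum form with linear gains would provide.

Nearest-point rounding, as used in \cite{SGZ}, does lose the factor $\sqrt N$ on this network. Start both systems at zero and apply $u_i=\eta/3$ for all $i$. The abstract state stays at zero, while after two steps $x_1=\eta/3+\eta\sqrt N/6$. In contrast, the model of Definition~\ref{def:model} has precision $O(\eta)$. If $d$ of the subsystems are replaced by $x_i^+=\frac12\tanh w_i+u_i$, its precision is $O(\eta(1+\sqrt d))$, still uniformly in $N$.

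Finally, let $x_i^+=\varphi_i(w_i)+u_i$ with scalar $\rho$-Lipschitz maps $\varphi_i$. Let $|M|\le1$, and let $M$ couple only neighbors in a finite subset of $\Z^2$. The assumptions hold with $s_i(w,y)=\rho^2(w^2-y^2)$, and $\#B(j,t)\le(2t+1)^2$. With $L=\emptyset$, rounding is purely local, and the precision is at most $C_\lambda\,\eta\max_t(2t+1)\lambda^t$ for every $N$.

\section{Conclusion}

For deterministic subsystems with global dissipation inequalities and uniform quadratic storage bounds, we have shown that the dissipativity condition of \cite{SGZ} supports much smaller errors than a sum of storage functions certifies. With coordinated rounding, the number of linear subsystems does not enter the error. Nonlinear subsystems enter only through their discounted count in balls of the graph. Lower bounds for arbitrary bisimilar models show that the dependence on the graph and on the number of couplings is unavoidable.

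Three questions are left open: the critical case $\rho^2(\Delta-1)=1$, whether the product of the two factors in \eqref{eq:intro} can be replaced by their sum, and the extension to storage functions without quadratic bounds.

\begin{thebibliography}{99}

\bibitem{TI} Y.~Tazaki and J.~Imura, ``Bisimilar finite abstractions of interconnected systems,'' in \emph{Hybrid Systems: Computation and Control}, pp.~514--527, 2008.

\bibitem{PPD} G.~Pola, P.~Pepe, and M.~D. Di~Benedetto, ``Symbolic models for networks of control systems,'' \emph{IEEE Trans. Automat. Control}, vol.~61, pp.~3663--3668, 2016.

\bibitem{AMP} M.~Arcak, C.~Meissen, and A.~Packard, \emph{Networks of Dissipative Systems}. Springer, 2016.

\bibitem{ZA} M.~Zamani and M.~Arcak, ``Compositional abstraction for networks of control systems: A dissipativity approach,'' arXiv:1608.01590, 2016.

\bibitem{SGZ} A.~Swikir, A.~Girard, and M.~Zamani, ``From dissipativity theory to compositional synthesis of symbolic models,'' in \emph{Indian Control Conference}, 2018; arXiv:1710.05585.

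\bibitem{SZ2} A.~Swikir and M.~Zamani, ``Compositional synthesis of symbolic models for networks of switched systems,'' \emph{IEEE Control Systems Letters}, 2019; arXiv:1905.12808.

\bibitem{SZ} A.~Swikir and M.~Zamani, ``Compositional synthesis of finite abstractions for networks of systems: A small-gain approach,'' \emph{Automatica}, 2019; arXiv:1805.06271.

\bibitem{LNZ} S.~Liu, N.~Noroozi, and M.~Zamani, ``Symbolic models for infinite networks of control systems: A compositional approach,'' \emph{Nonlinear Analysis: Hybrid Systems}, 2021; arXiv:2102.03327.

\bibitem{Sah} S.~Saharsh, S.~Belamfedel Alaoui, A.~Swikir, P.~Jagtap, and A.~Saoud, ``Compositional approximately bisimilar abstractions of stochastic interconnected systems,'' arXiv:2610.34895, 2026.

\bibitem{DG} G.~Delimpaltadakis and G.~Gleizer, ``An information theory of finite abstractions and their fundamental scalability limits,'' arXiv:2512.03977, 2025.

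\bibitem{GFL} S.~Guo, E.~X. Fang, and J.~Lu, ``Vector balancing via directional total variation,'' arXiv:2609.11189, 2026.

\bibitem{AS} E.~Akbas and S.~Sra, ``Boolean small-ball inequalities for discrepancy theory,'' arXiv:2609.20785, 2026.

\bibitem{GP} A.~Girard and G.~J. Pappas, ``Approximation metrics for discrete and continuous systems,'' \emph{IEEE Trans. Automat. Control}, vol.~52, pp.~782--798, 2007.

\bibitem{SV} G.~Smirnov and R.~Vershynin, ``Discrepancy and Fisher information,'' arXiv:2605.13107, 2026.

\bibitem{LM} S.~Lovett and R.~Meka, ``Constructive discrepancy minimization by walking on the edges,'' \emph{SIAM J. Comput.}, vol.~44, pp.~1573--1582, 2015.

\bibitem{Pre} A.~Pr\'ekopa, ``On logarithmic concave measures and functions,'' \emph{Acta Sci. Math. (Szeged)}, vol.~34, pp.~335--343, 1973.

\bibitem{LSV} L.~Lov\'asz, J.~Spencer, and K.~Vesztergombi, ``Discrepancy of set-systems and matrices,'' \emph{European J. Combin.}, vol.~7, pp.~151--160, 1986.

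\bibitem{ES} P.~Erd\H{o}s and H.~Sachs, ``Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl,'' \emph{Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe}, vol.~12, pp.~251--257, 1963.

\end{thebibliography}

\end{document}
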